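\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\MI}{\operatorname{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\unfold}{\operatorname{Unfold}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Random matricizations and low-rank approximation]{Random Matricizations Control Low-Rank Tensor Approximation at Every Order}
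\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Matricizations are the usual means of detecting low-rank structure in a tensor, but the standard guarantees deteriorate with its dimensions or its order. We prove a guarantee that depends on neither. Consider a complex tensor of Frobenius norm one, and let $\tau_r$ be the mean squared error of the best rank-$r$ approximation of a uniformly random matricization. For every $0<\eta\le 1/2$, we show that the tensor is within squared distance $2\tau_r+\eta$ of a tensor whose complex CP rank and nuclear norm are at most $\exp(O(\log^2(r/\eta)))$. The factor $2$ is optimal, and the bound on the nuclear norm cannot be made polynomial in $r$. In particular, if $\tau_r\le 1/2-\eta$, then the complex spectral norm is at least $\exp(-O(\log^2(r/\eta)))$, and the threshold $1/2$ is sharp. We also show that the mean squared spectral norms of the unfoldings generated by any two nondegenerate rules that assign the modes to blocks independently are bounded by fixed powers of each other.
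\end{abstract}

\maketitle

\section{Introduction}

Tensors of high order arise as moments of latent variable models, as discretized functions of many variables, and as states of many-body quantum systems. In each setting one would like to know whether the tensor is close to a short sum of rank-one terms, that is, to a tensor of low CP rank. Even the best rank-one approximation is NP-hard to compute \cite{HL}. Matricizations offer a way around this difficulty. A tensor of low CP rank has matricizations of low rank, and the singular value decomposition measures how far a matrix is from low rank. The question is how much can be concluded in the opposite direction.

Two kinds of answers are available. The first kind depends on the size of the tensor. Wang, Dao Duc, Fischer and Song \cite{WDFS} compared the spectral norms of all unfoldings of an order-$k$ tensor, which form a ``norm landscape'' on the partition lattice. Their comparison factors are powers of the dimensions, and they asked how information about matricizations is best used to learn about the tensor. The higher-order SVD \cite{DDV} avoids the dimensions but not the order. Its squared error is bounded by a sum of $k$ matricization errors, and truncating each mode to rank $r$ leaves a core whose CP rank is bounded only by $r^{k-1}$. The tensor train decomposition \cite{Os} also accumulates an error from each of $k-1$ matricizations.

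The second kind is uniform in the order. Draisma and Kuttler \cite{DK} proved that tensors of bounded border rank are defined by equations of bounded degree, an algebraic statement that gives no uniform approximation bound. For rank one, the product test of Harrow and Montanaro \cite{HM} gives such a bound. The test computes an average over all matricizations, and a value near one forces the tensor to be near a rank-one tensor. The analysis was sharpened by Soleimanifar and Wright \cite{SW} and made optimal by Beckey, Jeronimo and Wu \cite{BJW}. We know of no corresponding approximation theorem for higher rank.

The goal of this paper is to prove one. Let $\norm{\A}_F=1$. Write $e_R(\A)$ for the squared distance from $\A$ to the tensors of complex CP rank at most $R$, and $\tau_r(\A)$ for the mean squared distance from a uniformly random matricization of $\A$ to the matrices of rank at most $r$. Our main result, Theorem~\ref{thm:main}, implies that for $0<\eta\le1/2$,
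\[
\tau_R(\A)\ \le\ e_R(\A)\ \le\ 2\,\tau_r(\A)+\eta,
\qquad R=\exp\big(c_0\log^2(r/\eta)\big),
\]
where $c_0$ is a universal constant. Thus the singular values of a typical matricization determine the CP approximation error up to a factor of two, an additive $\eta$, and a quasi-polynomial change of rank. Neither the order nor the dimensions appear, and $\A$ need not have any exact structure.

The proof has two parts. First, an entropy argument shows that a tensor whose typical matricization has a large singular value must correlate with a rank-one tensor modified in only a few modes. This part uses Han's dual total correlation \cite{Han}, which Austin \cite{Au} related to mixtures of nearly product measures. It also uses conditionally independent copies, a device from the theory of non-Shannon inequalities \cite{ZY,MMRV}. Second, we group the modes at random, truncate each group spectrally, and charge everything discarded to the small singular values of the matricizations. Grouping and truncation of this kind also appear in the tolerant rank-one tester of Bao, Helsen and Nguyen \cite{BHN}.

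Section~\ref{sec:notation} fixes notation. Section~\ref{sec:inverse} contains the entropy argument, and Section~\ref{sec:main} proves the approximation theorem and discusses its sharpness. Section~\ref{sec:landscape} applies the entropy argument to the norm landscape. Section~\ref{sec:discussion} describes what remains open.

\section{Higher-order tensors and their random unfoldings}
\label{sec:notation}

We work in $\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_k}$, with the inner product conjugate-linear in its first argument. A \emph{unit tensor} has Frobenius norm one. An operator on some of the modes acts as the identity on the others. The spectral norm $\norm{\A}_\sigma$ is the maximum of $|\ip{\A}{x_1\otimes\cdots\otimes x_k}|$ over complex unit vectors $x_i$. Its dual is the nuclear norm $\norm{\cdot}_*$, whose unit ball is the convex hull of the rank-one unit tensors. The \emph{CP rank} is the least number of complex rank-one tensors with the given sum. Logarithms are natural.

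For a partition $\pi$ of $[k]=\{1,\dots,k\}$, the unfolding $\unfold_\pi(\A)$ merges the modes in each block, and we put $\norm{\A}_\pi=\norm{\unfold_\pi(\A)}_\sigma$. This norm does not decrease when $\pi$ is coarsened \cite[Proposition~4.1]{WDFS}; the proof is the same over $\mathbb C$. For $S\subseteq[k]$, let $\A_{(S)}$ be the matricization whose rows are indexed by the modes in $S$. It is a single row or column if $S$ is $\emptyset$ or $[k]$. We write $\sigma_j(\A_{(S)})$ for its singular values in decreasing order, and
\[
\norm{\A}_S=\sigma_1(\A_{(S)}),\qquad \rho_S=\A_{(S)}\A_{(S)}^*.
\]
A contraction acting within $S$, or within $S^c$, does not increase $\norm{\cdot}_S$.

The notation $S\sim p$ means that each mode belongs to $S$ independently with probability $p$. The expectation $\Ex_S$ refers to $p=1/2$.

\begin{defn}[Averages over matricizations]
For a tensor $\A$, let
\[
\tau_r(\A)=\Ex_S\sum_{j>r}\sigma_j(\A_{(S)})^2,
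\qquad
P(\A)=\Ex_S\tr\rho_S^2 .
\]
\end{defn}

For a unit tensor, $P(\A)$ is the acceptance probability of the product test \cite{HM}. The next definition describes the tensors that make it large.

\begin{defn}[Degree at a center]
A \emph{center} is a tuple $x=(x_1,\dots,x_k)$ of unit vectors. Let
\[
N_x=\sum_{i=1}^k(1-x_ix_i^*),
\]
where the $i$th term acts on mode $i$. Let $Q_{x,m}$ be the spectral projection of $N_x$ onto the eigenvalues $0,1,\dots,m$. A tensor in the range of $Q_{x,m}$ has \emph{degree at most $m$ at $x$}.
\end{defn}

Such a tensor is an orthogonal sum $\sum_{|J|\le m}\D_J$, where $\D_J$ is orthogonal to $x_i$ in the modes $i\in J$ and parallel to $x_i$ in the others. These tensors resemble the almost-product states of \cite{Re}. Their rank can be arbitrarily large even when $m=2$.

We will twice use Maurey's sampling argument \cite{Pi}: a point in the convex hull of a set of vectors of norm at most $t$ is within $t/\sqrt M$ of an average of $M$ of those vectors. This follows by sampling the vectors independently and computing the variance.

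\section{An inverse inequality for the average matricization}
\label{sec:inverse}

In this section we show that a large value of $P(\A)$ forces substantial weight in low degree at some center.

\begin{thm}[Inverse inequality]\label{thm:inverse}
For every unit tensor $\A$ and every $s>0$,
\[
\max_x\ \ip{\A}{e^{-sN_x}\A}\ \ge\ P(\A)^{1+300s}.
\]
\end{thm}

To prove the theorem, we attach a probability measure to $\A$. Let $\gamma$ denote the standard complex Gaussian measure in any dimension. For $g=(g_1,\dots,g_k)$ and $1\le n\le2$, put
\[
f(g)=\ip{\A}{g_1\otimes\cdots\otimes g_k},
\qquad
L(n)=-\log\frac{\int|f|^{2n}\,d\gamma}{\Gamma(n+1)^k}.
\]
The function $L$ is smooth, and $L(1)=0$. The Gaussian average of $(g_ig_i^*)^{\otimes2}$ is the identity plus the swap of the two factors. Expanding the product over $i$ gives $L(2)=-\log P(\A)$.

Fix $n$, and let $g$ have the law $\nu$ whose density with respect to $\gamma$ is proportional to $|f|^{2n}$. For a unit vector $v$, let $\mu_v$ be the law of a vector $h$ with density $|\ip vh|^{2n}/\Gamma(n+1)$ with respect to $\gamma$. Since $f$ is linear in $g_i$, it is a multiple of $\ip{v_i(g)}{g_i}$, where the multiplier and the unit vector $v_i(g)$ depend only on $g_{-i}=(g_j)_{j\ne i}$. Hence
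\begin{equation}\label{eq:conditional}
\text{the conditional law of $g_i$ given $g_{-i}$ is }\mu_{v_i(g)}.
\end{equation}
We write $\KL$ for relative entropy and $\MI$ for mutual information. The number $\kappa=\KL(\mu_v\|\gamma)$ does not depend on $v$. The \emph{dual total correlation} of $\nu$ is
\[
\Delta=k\kappa-\KL(\nu\|\gamma).
\]

\begin{lem}[Moments and dependence]\label{lem:moments}
We have $\Delta=nL'(n)-L(n)\ge0$ and $L(n)\ge0$. Moreover,
\[
\Ex_S\MI(g_S;g_{S^c})\le\Delta,
\qquad
\sum_{i=1}^k\Ex_S\MI(g_i;g_{-i}\mid g_{S\setminus\{i\}})\le2\Delta .
\]
\end{lem}

\begin{proof}
Let $\psi=\Gamma'/\Gamma$. Differentiating the normalizing constants in $n$ gives
\[
\kappa=n\psi(n+1)-\log\Gamma(n+1),
\qquad
\KL(\nu\|\gamma)=k\kappa-nL'(n)+L(n),
\]
which is the identity for $\Delta$.

Let $H(T)$ be the relative entropy of the law of $g_T$ with respect to $\gamma$, and put $u(p)=\Ex_{S\sim p}H(S)$. If $T\subseteq T'$ and $i\notin T'$, the chain rule gives
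\[
[H(T'\cup\{i\})-H(T')]-[H(T\cup\{i\})-H(T)]=\MI(g_i;g_{T'}\mid g_T)\ge0.
\]
Therefore
\[
u'(p)=\sum_i\Ex_{S\sim p}[H(S\cup\{i\})-H(S\setminus\{i\})]
\]
is nondecreasing. By \eqref{eq:conditional}, $u'(1)=k\kappa$. Since $u(0)=0$,
\[
\Delta=u'(1)-u(1)=\int_0^1\big(u'(1)-u'(p)\big)\,dp\ \ge0.
\]
Thus $L(n)/n$ is nondecreasing, and $L\ge0$.

The sum in the statement equals $u'(1)-u'(1/2)$, which is at most $2\Delta$ by the integral formula. Finally,
\[
\Ex_S\MI(g_S;g_{S^c})=u(1)-2u(1/2)\le\int_0^{1/2}\big(u'(1)-u'(p)\big)\,dp\le\Delta.\qedhere
\]
\end{proof}

The next lemma converts information into distance within one mode. For unit vectors, put
\[
d(v,w)=(1-|\ip vw|^2)^{1/2}=2^{-1/2}\norm{vv^*-ww^*}_F .
\]

\begin{lem}[One-mode estimates]\label{lem:onemode}
Let $1\le n\le2$.
\begin{enumerate}
\item[(a)] $\KL(\mu_v\|\mu_w)\le5\,d(v,w)^2$.
\item[(b)] Let $v$ be random, let $v'$ be an independent copy, and let $h$ have law $\mu_v$ given $v$. Then $\Ex\,d(v,v')^2\le5\MI(v;h)$.
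\end{enumerate}
\end{lem}

\begin{proof}
Part (a): Put $t=d(v,w)^2$. Under $\mu_v$, the variable $\xi=\ip vh$ has $|\xi|^2$ gamma distributed with shape $n+1$. We can write $\ip wh=a\xi+b\xi'$, where $|a|^2=1-t$, $|b|^2=t$, and $\xi'$ is an independent standard complex Gaussian. Averaging over the phase of $\xi'$ by Jensen's formula gives
\begin{align*}
\KL(\mu_v\|\mu_w)&=n\,\Ex\big[\log|\xi|^2-\log\max(|a\xi|^2,|b\xi'|^2)\big]\\
&\le n\min\{-\log(1-t),\ \psi(n+1)-\psi(1)-\log t\}.
\end{align*}
Here $\psi(n+1)-\psi(1)\le3/2$. Using the first bound for $t\le0.8$ and the second for $t\ge0.8$, the minimum is at most $2.5t$.

Part (b): Let $\phi_v=(d\mu_v/d\gamma)^{1/2}$. It is an even function of $\ip vh$, so its Hermite expansion has only even degrees. Its squared mean is
\[
\alpha=\Gamma(n/2+1)^2/\Gamma(n+1)\le\pi/4,
\]
because this expression decreases in $n$. Mehler's formula gives $\int\phi_v\phi_w\,d\gamma\le\alpha+(1-\alpha)|\ip vw|^2$. Hence
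\[
\norm{\phi_v-\phi_w}_{L^2(\gamma)}^2\ge2(1-\pi/4)\,d(v,w)^2.
\]
Let $\phi$ be the square root of the density of $h$. Relative entropy dominates the squared $L^2$ distance between square roots of densities, so
\[
\MI(v;h)\ge\Ex\norm{\phi_v-\phi}^2_{L^2(\gamma)}
\ge\tfrac12\Ex\norm{\phi_v-\phi_{v'}}^2_{L^2(\gamma)}
\ge\tfrac15\Ex\,d(v,v')^2.\qedhere
\]
\end{proof}

For a center $x$, let $\mu_x=\mu_{x_1}\times\cdots\times\mu_{x_k}$. We now choose a center by resampling $g$ in two steps.

\begin{lem}[Choice of a center]\label{lem:center}
There are a random variable $\omega$, coupled with $g$, and a center $x=x(\omega)$ such that
\[
\MI(g;\omega)\le\Delta,
\qquad
G:=k\kappa-\Ex\log\frac{d\mu_x}{d\gamma}(g)\le125\Delta .
\]
\end{lem}

\begin{proof}
Choose $S\sim1/2$ independently of $g$. Obtain $g'$ by keeping $g_{S^c}$ and resampling the other coordinates from their conditional law under $\nu$. Obtain $g''$ by keeping $g'_S$ and resampling the others in the same way. Set $\omega=(S,g'')$ and $x_i=v_i(g'')$.

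Given $S$, the sequence $g,\ g'_{S^c},\ g'_S,\ g''$ is a Markov chain and $g'$ has law $\nu$. The data processing inequality and Lemma~\ref{lem:moments} give $\MI(g;\omega)\le\Delta$.

For $T\subseteq[k]$, let
\[
V_i(T)=\Ex\big\|v_iv_i^*-\Ex[v_iv_i^*\mid g_T]\big\|_F^2 .
\]
This is the mean of $d^2$ between the values of $v_i$ at two samples that are conditionally independent given the coordinates in $T$. Conditioning on more coordinates decreases it. By \eqref{eq:conditional} and Lemma~\ref{lem:onemode}(b), applied conditionally,
\begin{equation}\label{eq:variance}
V_i(T)\le V_i(T\setminus\{i\})\le5\MI(g_i;g_{-i}\mid g_{T\setminus\{i\}}).
\end{equation}

Fix $S$, and consider the contribution $\kappa-\Ex\log(d\mu_{x_i}/d\gamma)(g_i)$ of mode $i$ to $G$. If $i\in S$, then $g_i$ still has law $\mu_{v_i(g)}$ given $(g_{-i},g',g'')$. By Lemma~\ref{lem:onemode}(a) and the triangle inequality, the contribution is
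\[
\Ex\KL(\mu_{v_i(g)}\|\mu_{x_i})\le5\,\Ex\,d(v_i(g),v_i(g''))^2\le10\big(V_i(S^c)+V_i(S)\big).
\]
If $i\notin S$, then $g_i=g_i'$, and $g_i'$ has law $\mu_{v_i(g')}$ given $(g'_{-i},g'')$. The contribution is
\[
\Ex\KL(\mu_{v_i(g')}\|\mu_{x_i})\le5V_i(S).
\]
The event $i\in S$ has probability $1/2$ and is independent of $S\setminus\{i\}$. Averaging over $S$ and using \eqref{eq:variance}, we obtain
\[
G\le\frac{100+25}{2}\sum_i\Ex_S\MI(g_i;g_{-i}\mid g_{S\setminus\{i\}})\le125\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
For a center $x$, let $F_x(g)=f(g)/\prod_i\ip{x_i}{g_i}$. We first relate $F_x$ to $N_x$. Since $L(n)\ge0$ for every unit tensor, and by homogeneity, every tensor $\A$ satisfies
\[
\norm{F_x}_{L^{2n}(\mu_x)}\le\norm{\A}_F .
\]
Choose an orthonormal basis in mode $i$ that begins with $x_i$, and let $\xi_{i0},\xi_{i1},\dots$ be the coordinates of $g_i$. Under $\mu_{x_i}$, the functions $1$ and $\xi_{ij}/\xi_{i0}$, $j\ge1$, are orthogonal, and the latter have squared norm $1/n$. Therefore
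\[
\norm{F_x}^2_{L^2(\mu_x)}=\ip{\A}{n^{-N_x}\A}.
\]

We use the Stein--Weiss theorem \cite{StW} in the following form. If a complex linear map is a contraction from $\ell^2$ to $L^{2n}$ and from the weighted space $\ell^2(w)$ to $L^2$, then it is a contraction from $\ell^2(w^\theta)$ to $L^{2p}$, where $0\le\theta\le1$ and $1/p=\theta+(1-\theta)/n$. As $F_x$ is linear in the conjugated entries of $\A$, this gives
\begin{equation}\label{eq:interpolation}
\norm{F_x}^2_{L^{2p}(\mu_x)}\le\ip{\A}{n^{-\theta N_x}\A}.
\end{equation}

Now let $\A$ be a unit tensor. Take $x$ and $\omega$ from Lemma~\ref{lem:center}, and let $\nu^\omega$ be the conditional law of $g$. We have $d\nu/d\mu_x=e^{L(n)}|F_x|^{2n}$ and $\Ex\log(d\nu/d\mu_x)(g)=G-\Delta$. Consequently,
\[
\Ex\log|F_x(g)|^2=\frac Gn-L'(n),
\qquad
\Ex\KL(\nu^\omega\|\mu_x)=\MI(g;\omega)+G-\Delta\le G.
\]
The Gibbs variational inequality states that
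\[
\log\int|F_x|^{2p}\,d\mu_x\ge p\int\log|F_x|^2\,d\nu^\omega-\KL(\nu^\omega\|\mu_x).
\]
Divide by $p$, average over $\omega$, and use \eqref{eq:interpolation} and $G\le125\Delta\le125nL'(n)$. We obtain
\begin{equation}\label{eq:transfer}
\max_x\log\ip{\A}{n^{-\theta N_x}\A}
\ge-L'(n)-\Big(\frac1p-\frac1n\Big)G
\ge-\big(1+125\theta(n-1)\big)L'(n).
\end{equation}

Suppose $s\le1/4$. By the mean value theorem and $L\ge0$, some $n\in(e^s,2)$ satisfies $L'(n)\le L(2)/(2-e^s)$. Take $\theta=s/\log n$. Then $\theta(n-1)\le s/\log2$, and \eqref{eq:transfer} proves the theorem with the exponent
\[
\frac{1+125s/\log2}{2-e^s}\le1+255s .
\]
For $s>1/4$, Jensen's inequality gives $\ip{\A}{e^{-sN_x}\A}\ge\ip{\A}{e^{-N_x/4}\A}^{4s}$. The case $s=1/4$ then gives the exponent $259s$.
\end{proof}

\begin{cor}\label{cor:ball}
Let $0<\delta\le1/2$ and $m=\lceil2700\log(1/\delta)\rceil$. If $\norm{\E}_F\le1$ and $\norm{Q_{x,m}\E}_F<\delta^6$ for every center $x$, then $\Ex_S\norm{\E}_S<\delta$.
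\end{cor}

\begin{proof}
Suppose $\Ex_S\norm{\E}_S\ge\delta$. Then $\norm{\E}_F\ge\delta$, and $\A=\E/\norm{\E}_F$ has $P(\A)\ge\delta^4$. Theorem~\ref{thm:inverse} with $s=1/300$ gives a center with
\[
\delta^8\le\ip{\A}{e^{-N_x/300}\A}\le\norm{Q_{x,m}\A}_F^2+\delta^9 .
\]
Hence $\norm{Q_{x,m}\A}_F^2\ge\delta^9$ and $\norm{Q_{x,m}\E}_F\ge\delta^6$, a contradiction.
\end{proof}

\section{Low-rank approximation from random matricizations}
\label{sec:main}

We can now state the main result.

\begin{thm}[Approximation inequality]\label{thm:main}
There is a universal constant $c_0$ with the following property. Let $\A$ be a complex unit tensor of any order and dimensions, let $r\ge1$ be an integer, and let $0<\eta\le1/2$. Put $R=\exp(c_0\log^2(r/\eta))$. Then there is a tensor $\C$ of CP rank at most $R$, with $\norm{\C}_*\le R$, such that
\[
\norm{\A-\C}_F^2\le2\,\tau_r(\A)+\eta .
\]
\end{thm}

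\begin{rmk}\label{rmk:sharp}\
\begin{enumerate}
\item[(a)] The factor $2$ cannot be reduced, however $R$ is allowed to depend on $r$ and $\eta$. The matrix $\A=I_d/\sqrt d$ has $\tau_r(\A)\le1/2$, since half of the sets $S$ do not separate its two modes. Its squared distance from rank $R$ is $1-R/d$, which tends to one. Appending rank-one factors gives the same example at every order $k\ge2$.
\item[(b)] The nuclear norm bound cannot be polynomial in $r$. Let $\A$ be the $k\times k$ determinant, viewed as an order-$k$ tensor and divided by $\sqrt{k!}$. Its matricizations have rank $\binom k{|S|}\le r:=2^k$, and $\norm{\A}_\sigma=1/\sqrt{k!}$ by Hadamard's inequality. If $\norm{\A-\C}_F^2\le1/2$, then $\re\ip{\A}{\C}\ge1/4$. Hence $\norm{\C}_*\ge\sqrt{k!}/4=r^{\Omega(\log\log r)}$.
\item[(c)] The theorem applies to real tensors, but complex factors are needed for the nuclear norm bound. If $z=(1,\mathrm i)/\sqrt2$, the real unit tensor $\sqrt2\re(z^{\otimes k})$ has $\tau_2=0$. Its inner product with every real rank-one unit tensor is at most $2^{(1-k)/2}$.
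\end{enumerate}
\end{rmk}

The factor $2$ comes from the following lemma. It says that a tensor with small norm across one group of modes splits into two parts, each having small norm across one of two neighboring cuts.

\begin{lem}[Two-cut splitting]\label{lem:split}
Let $[k]$ be the disjoint union of possibly empty sets $S_1,S_2,S_3,S_4$. Suppose $t\ge1$, $\zeta>0$, $\norm{\Z}_F\le t$ and $\norm{\Z}_{S_1}\le\zeta^3$. Then $\Z=\Z'+\Z''$, where $\Z'\perp\Z''$ and
\[
\norm{\Z'}_{S_2\cup S_3}\le t^2\zeta,
\qquad
\norm{\Z''}_{S_1\cup S_3}\le t^2\zeta .
\]
\end{lem}

\begin{proof}
Take the singular value decomposition across $S_2\cup S_3$. Let $\Z''$ collect the terms with singular value greater than $\zeta$, and let $\Z'$ collect the rest. The first bound is immediate.

There are at most $t^2/\zeta^2$ terms in $\Z''$. Each has the form $u\otimes v$, where $u$ is a unit tensor on $S_2\cup S_3$ and $v$ is the contraction of $\Z$ against $u$. As a matrix between $S_1$ and $S_4$, the tensor $v$ has spectral norm at most $\zeta^3$. Across $S_1\cup S_3$, the term $u\otimes v$ is the Kronecker product of this matrix with a matrix of spectral norm at most one. Summing over the terms gives the second bound.
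\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
\delta=\frac{\eta}{60\sqrt r},\qquad
m=\lceil2700\log(1/\delta)\rceil,\qquad
t=\delta^{-6},\qquad
M=\lceil t^2/\delta^2\rceil .
\]
Let $q$ be the least even integer with $q\ge t^2m^2/\delta^2$, and put $\zeta=\delta/(2qt^2)$. The quantities $m$, $\log t$, $\log M$, $\log q$ and $\log(1/\zeta)$ are all $O(\log(r/\eta))$.

\medskip
\noindent\emph{Step 1: Reduction to low degree.}
Consider the convex hull of all tensors that have Frobenius norm at most $t$ and degree at most $m$ at some center. It is compact. Let $\B$ be its nearest point to $\A$, and put $\E=\A-\B$. The optimality condition is
\begin{equation}\label{eq:optimality}
\re\ip{\E}{\B}=t\max_x\norm{Q_{x,m}\E}_F\ge0 .
\end{equation}
Expanding $1=\norm{\E+\B}_F^2$ shows that $\norm{\E}_F\le1$, $\norm{\B}_F\le1$ and $\re\ip{\E}{\B}\le1/2$. Corollary~\ref{cor:ball} therefore gives
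\begin{equation}\label{eq:residual}
\Ex_S\norm{\E}_S\le\delta .
\end{equation}
By Maurey's argument, there are tensors $\D_1,\dots,\D_M$ of Frobenius norm at most one, with $\D_a$ of degree at most $m$ at a center $x^a$, such that
\[
\Big\|\B-\frac tM\sum_a\D_a\Big\|_F\le\delta .
\]

\medskip
\noindent\emph{Step 2: Random grouping.}
Give each mode an independent uniform color $\chi(i)\in[q]$. The set $\chi^{-1}(c)$ is called \emph{cell} $c$; an empty cell carries the space $\mathbb C$. In the orthogonal sum $\D_a=\sum_{|J|\le m}\D_{a,J}$, keep only the sets $J$ on which $\chi$ is injective, and call the result $\D_a'$. Each $J$ is discarded with probability at most $m^2/q$. Put
\[
\B'=\frac tM\sum_a\D_a',\qquad \varepsilon=\norm{\B-\B'}_F .
\]
Then $\norm{\B'}_F\le\min(t,1+\varepsilon)$, and Minkowski's inequality gives
\begin{equation}\label{eq:coloring}
(\Ex_\chi\varepsilon^2)^{1/2}\le\delta+tm/\sqrt q\le2\delta .
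\end{equation}

Arrange the colors in $q/2$ fixed pairs. Let $U\subset[q]$ contain one color from each pair, chosen uniformly and independently, and put $S(U)=\chi^{-1}(U)$. Since $|U|=q/2$, the set $S(U)$ is exactly uniform when $\chi$ is random.

\medskip
\noindent\emph{Step 3: Truncation of the cells.}
Fix $\chi$. Let $y_c^a=\bigotimes_{\chi(i)=c}x_i^a$, and let $B_c$ be the matricization of $\B'$ with rows indexed by cell $c$. Define
\[
G_c=B_cB_c^*+\sum_{a=1}^M y_c^a(y_c^a)^* .
\]
Let $K_c$ be the spectral projection of $G_c$ onto the eigenvalues greater than $\zeta^6$. Compressing $G_c$ by $1-K_c$ shows that
\begin{equation}\label{eq:light}
\norm{(1-K_c)B_c}_\sigma\le\zeta^3,
\qquad
\norm{(1-K_c)y_c^a}_2\le\zeta^3 .
\end{equation}
Put $K=K_1\otimes\cdots\otimes K_q$, $\C_0=K\B'$ and $\Z=(1-K)\B'$.

We claim that there are tensors $\Y_U$ with
\begin{equation}\label{eq:witness}
\Ex_U\Y_U=\Z,\qquad
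\Ex_U\norm{\Y_U}_F^2\le2\norm{\Z}_F^2,\qquad
\norm{\Y_U}_{S(U)}\le\delta .
\end{equation}
The projections $\Pi_c=K_1\otimes\cdots\otimes K_{c-1}\otimes(1-K_c)$ are mutually orthogonal and sum to $1-K$. Each is a tensor product over the cells, so none increases a norm $\norm{\cdot}_{S(U)}$. By \eqref{eq:light}, the tensor $\Z_c=\Pi_c\B'$ has norm at most $\zeta^3$ across cell $c$.

Let $c'$ be the color paired with $c$. Match each $U$ that contains $c'$ with $U'=(U\setminus\{c'\})\cup\{c\}$. Apply Lemma~\ref{lem:split} to $\Z_c$, taking $S_1$ to be cell $c$, $S_2$ to be cell $c'$, and $S_3=S(U)\setminus S_2$. Set
\[
\Y_{c,U}=2\Pi_c\Z_c',\qquad \Y_{c,U'}=2\Pi_c\Z_c'' .
\]
These two tensors average to $\Z_c$, and their squared Frobenius norms average to at most $2\norm{\Z_c}_F^2$. Each has norm at most $2t^2\zeta=\delta/q$ across its own cut. The orthogonal sum $\Y_U=\sum_c\Y_{c,U}$ satisfies \eqref{eq:witness}.

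\medskip
\noindent\emph{Step 4: The approximation error.}
Let $\tau(S)=\sum_{j>r}\sigma_j(\A_{(S)})^2$. The best rank-$r$ approximation of $\A_{(S)}$ has matrix nuclear norm at most $\sqrt r$. Hence every tensor $\X$ satisfies $|\ip{\A}{\X}|\le\sqrt r\norm{\X}_S+\sqrt{\tau(S)}\norm{\X}_F$, and so
\begin{equation}\label{eq:test}
2\re\ip{\A}{\X}-\norm{\X}_F^2\le\tau(S)+2\sqrt r\norm{\X}_S .
\end{equation}
We apply this with $S=S(U)$ and
\[
\X_U=\E-\tfrac12K\E+\tfrac12\Y_U,
\qquad
\norm{\X_U}_{S(U)}\le\tfrac32\norm{\E}_{S(U)}+\tfrac12\delta .
\]
Write
\[
\alpha_1=\norm{K\E}_F^2,\quad
\alpha_2=\norm{(1-K)\E}_F^2,\quad
z=\norm{\Z}_F^2,\quad
w=\re\ip{\E}{\Z}.
\]
By \eqref{eq:witness}, the mean of $\X_U$ is $\bar\X=\tfrac12K\E+(1-K)\E+\tfrac12\Z$, and
\[
\Ex_U\norm{\X_U}_F^2\le\tfrac14\alpha_1+\alpha_2+w+\tfrac12z .
\]
By \eqref{eq:optimality}, $\re\ip{\C_0}{\E}=\re\ip{\B'}{\E}-w\ge-\varepsilon-w$. Therefore
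\[
2\re\ip{\E+\C_0+\Z}{\bar\X}
=\alpha_1+2\alpha_2+3w+z+\re\ip{\C_0}{\E}
\ge\alpha_1+2\alpha_2+2w+z-\varepsilon .
\]
Now $\A$ is at distance $\varepsilon$ from $\E+\C_0+\Z$, and $2\norm{\bar\X}_F\le3+\varepsilon$. It follows that
\begin{align*}
\Ex_U\big[2\re\ip{\A}{\X_U}-\norm{\X_U}_F^2\big]
&\ge\tfrac34\alpha_1+\alpha_2+w+\tfrac12z-4\varepsilon-\varepsilon^2\\
&\ge\tfrac12\norm{\E+\Z}_F^2-4\varepsilon-\varepsilon^2 .
\end{align*}
Since $\norm{\E+\Z}_F\le2+\varepsilon$, we also have $\norm{\A-\C_0}_F^2\le\norm{\E+\Z}_F^2+4\varepsilon+3\varepsilon^2$. Combining these estimates with \eqref{eq:test} gives
\[
\norm{\A-\C_0}_F^2
\le2\,\Ex_U\tau(S(U))+6\sqrt r\,\Ex_U\norm{\E}_{S(U)}+2\sqrt r\,\delta+12\varepsilon+5\varepsilon^2 .
\]
Average over $\chi$ and use \eqref{eq:residual} and \eqref{eq:coloring}. Some coloring, which we fix from now on, satisfies
\begin{equation}\label{eq:error}
\norm{\A-\C_0}_F^2\le2\tau_r(\A)+42\sqrt r\,\delta .
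\end{equation}

\medskip
\noindent\emph{Step 5: The rank of the approximation.}
All nuclear norms below refer to the original modes. First, a tensor $v$ of degree at most one at a center $x$ satisfies $\norm{v}_*\le3\norm{v}_F$. Indeed, its degree-zero part has rank one. If its degree-one part has norm one, then that part equals
\[
\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\phi}\bigotimes_j(x_j+e^{\mathrm i\phi}w_j)\,d\phi,
\qquad w_j\perp x_j,\quad\sum_j\norm{w_j}_2^2=1 .
\]
The integrand has rank one and norm at most $\sqrt e$, and $1+\sqrt e\le3$.

Put $\Lambda=(3t^2+M)\zeta^{-6}$. Since $\tr G_c\le t^2+M$, the projection $K_c$ has rank at most $\Lambda$. Let $b$ be a unit eigenvector of $G_c$ with eigenvalue $\lambda>\zeta^6$. Then
\[
b=\lambda^{-1}\Big(B_c(B_c^*b)+\sum_a\ip{y_c^a}{b}\,y_c^a\Big),
\qquad \norm{B_c^*b}_2\le t .
\]
Contracting $\D_a'$ against any tensor on the other cells leaves a tensor of degree at most one on cell $c$. The preceding paragraph therefore gives $\norm{b}_*\le\Lambda$.

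Define $K_c^a=K_c+(1-K_c)y_c^a(y_c^a)^*$. This operator fixes $y_c^a$ and agrees with $K_c$ on the orthogonal complement of $y_c^a$. By \eqref{eq:light}, it is within $\zeta^3$ of $K_c$ in operator norm. Consequently,
\[
\C_1=\frac tM\sum_a\Big(\bigotimes_cK_c^a\Big)\D_a'
\quad\text{satisfies}\quad
\norm{\C_1-\C_0}_F\le t\big((1+\zeta^3)^q-1\big)\le\delta .
\]
Group the terms of $\D_a'$ by the set $T=\chi(J)$. This gives
\[
\Big(\bigotimes_cK_c^a\Big)\D_a'
=\sum_{T\subseteq[q],\ |T|\le m}\Big[\Big(\bigotimes_{c\in T}K_c\Big)\D_a^T\Big]\otimes\bigotimes_{c\notin T}y_c^a,
\]
where $\D_a^T$ is a tensor on the cells in $T$ with $\norm{\D_a^T}_F\le1$. Expand the bracket in products of eigenvectors of the $G_c$. There are at most $\Lambda^m$ terms, each of nuclear norm at most $\Lambda^m$. Thus
\[
\norm{\C_1}_*\le R_1:=t\big((q+1)\Lambda^2\big)^m=\exp\big(O(\log^2(r/\eta))\big).
\]

Finally, Maurey's argument gives a tensor $\C$ of CP rank at most $\lceil R_1^2/\delta^2\rceil$ with $\norm{\C}_*\le R_1$ and $\norm{\C-\C_1}_F\le\delta$. By \eqref{eq:error}, $\norm{\A-\C_0}_F\le2$, and hence
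\[
\norm{\A-\C}_F^2\le\big(\norm{\A-\C_0}_F+2\delta\big)^2
\le2\tau_r(\A)+42\sqrt r\,\delta+8\delta+4\delta^2
\le2\tau_r(\A)+\eta.\qedhere
\]
\end{proof}

In the following corollaries, $\A$, $r$, $\eta$ and $R$ are as in Theorem~\ref{thm:main}. Recall that $e_R$ denotes the squared distance to the tensors of CP rank at most $R$.

\begin{cor}[All unfoldings]
Every partition $\pi$ of $[k]$ satisfies
\[
e_R(\unfold_\pi(\A))\le e_R(\A)\le2\tau_r(\A)+\eta .
\]
In particular, $\tau_R(\A)\le e_R(\A)\le2\tau_r(\A)+\eta$.
\end{cor}

\begin{proof}
Unfolding preserves the Frobenius norm and does not increase CP rank.
\end{proof}

\begin{cor}[Spectral norm]\label{cor:spectral}
If $\tau_r(\A)\le1/2-\eta$, then $\norm{\A}_\sigma\ge\eta/(2R)$.
\end{cor}

\begin{proof}
We have $\norm{\A-\C}_F^2\le1-\eta$, so $\eta\le2\re\ip{\A}{\C}\le2R\norm{\A}_\sigma$.
\end{proof}

For a general unit tensor with $d_1=\cdots=d_k=d$, the lower bound in \cite[Corollary~4.10]{WDFS} is $d^{-(k-1)/2}$. Corollary~\ref{cor:spectral} removes both $d$ and $k$ as soon as the leading $r$ singular values carry, on average, a fixed amount more than half of the squared norm. The threshold is sharp, since $I_d/\sqrt d$ has $\tau_r\le1/2$ and spectral norm $d^{-1/2}$.

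\begin{cor}[Tensor trains in random order]
Order the modes uniformly at random. Suppose that the squared distance from $\A$ to the tensor trains with all ranks at most $r$ in that order has mean at most $\epsilon$. Then $e_R(\A)\le2\epsilon+\eta$.
\end{cor}

\begin{proof}
Let $S$ consist of the first $j$ modes, where $j$ is independent and binomial with parameters $k$ and $1/2$. Then $S$ is uniform, and the tensor train has rank at most $r$ across $S$. Hence $\tau_r(\A)\le\epsilon$.
\end{proof}

\begin{exmp}
A single ordering does not suffice. For even $k$, the tensor $(I_2/\sqrt2)^{\otimes k/2}$ is a tensor train with ranks at most two. A matricization that separates all $k/2$ pairs has $2^{k/2}$ equal singular values, so $e_R\ge1-R\,2^{-k/2}$.
\end{exmp}

\section{Norm inequalities between random unfoldings}
\label{sec:landscape}

We now return to the norm landscape. The following random partitions are Kingman's paintbox partitions \cite{Ki}.

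\begin{defn}[Random unfolding]
Let $\mathbf t=(t_1,\dots,t_\ell)$ satisfy $t_1\ge\cdots\ge t_\ell\ge0$ and $\sum_jt_j\le1$. Form a partition $\pi$ by independently placing each mode in block $j$ with probability $t_j$, and in a singleton block with the remaining probability. Put $\beta_{\mathbf t}(\A)=\Ex\norm{\A}_\pi^2$. We call $\mathbf t$ \emph{nondegenerate} if $0<t_1<1$.
\end{defn}

The choice $\mathbf t=(1/2,1/2)$ gives a random matricization, while $\mathbf t=(1/2)$ gives an unfolding of order about $k/2$. The two degenerate cases give the spectral norm and the Frobenius norm of $\A$.

\begin{thm}[Comparison of random unfoldings]\label{thm:landscape}
For every complex unit tensor $\A$ and every nondegenerate $\mathbf t$,
\[
P(\A)^{\,1+300\log(1/t_1)}\ \le\ \beta_{\mathbf t}(\A)\ \le\ P(\A)^{(1-t_1)/2600}.
\]
\end{thm}

\begin{proof}
Let $\pi_S$ be the partition into the singletons of $S$ and, if it is nonempty, the block $S^c$. For a center $x$, put $X_S=\bigotimes_{i\in S}x_ix_i^*$. Then
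\begin{equation}\label{eq:shatter}
\norm{\A}_{\pi_S}^2=\max_x\ip{\A}{X_S\A},
\qquad
\Ex_{S\sim p}X_S=(1-p)^{N_x}.
\end{equation}
If $S$ is the complement of block $1$, then $S\sim1-t_1$ and $\pi_S$ refines $\pi$. Monotonicity, \eqref{eq:shatter} and Theorem~\ref{thm:inverse} give the lower bound.

For the upper bound, write $\beta=\beta_{\mathbf t}(\A)$ and $b(p)=\Ex_{S\sim p}\norm{\A}_{\pi_S}^2$. The function $b$ is nonincreasing. Collect blocks one at a time, followed if necessary by part of the singleton probability, until their total probability first reaches $(1-t_1)/2$. This total is at most $(1+t_1)/2$. Passing to the complement if needed, we obtain $S\sim p$ with $(1-t_1)/2\le p\le1/2$ such that $\pi$ refines $\{S,S^c\}$. Therefore
\[
\beta^2\le\Ex_{S\sim p}\tr\rho_S^2=\Ex_{T\sim2p}\,P(\unfold_{\pi_T}(\A)).
\]
The equality follows by choosing $S$ uniformly inside $T$ and using $\tr\rho_S^2=\tr\rho_{S^c}^2$.

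Apply Theorem~\ref{thm:inverse} to $\unfold_{\pi_T}(\A)$ with $s=\log2$, so that the exponent is at most $209$. Expand $2^{-N_x}$ by \eqref{eq:shatter}, and replace the projection on the block $T^c$ by the identity. This shows that $P(\unfold_{\pi_T}(\A))^{209}$ is at most the mean of $\norm{\A}_{\pi_S}^2$ over uniform $S\subseteq T$. By Jensen's inequality,
\[
b(p)\ge\beta^{418}.
\]

We next increase $p$. For every $S$, choose the center attaining the maximum in \eqref{eq:shatter}, and let $X$ be the mean of the resulting projections $X_S$ for $S\sim p$. Since $X$ is positive semidefinite, $\ip{\A}{X^j\A}\ge b(p)^j$. A product $X_{S_1}\cdots X_{S_j}$ is a tensor product of rank-one contractions on the modes in $T=S_1\cup\cdots\cup S_j$. Hence
\[
|\ip{\A}{X_{S_1}\cdots X_{S_j}\A}|\le\norm{\A}_{\pi_T}^2,
\qquad\text{so}\qquad
b(1-(1-p)^j)\ge b(p)^j .
\]
Taking $j=\lceil1/p\rceil\le3/(1-t_1)$ gives $b(1/2)\ge b(p)^j$. Finally,
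\[
P(\A)\ge\Ex_S\norm{\A}_S^4\ge b(1/2)^2\ge\beta^{836j}\ge\beta^{2600/(1-t_1)}.\qedhere
\]
\end{proof}

\begin{rmk}
For any two nondegenerate rules, each of the two averages is thus bounded by a power of the other, with exponents depending only on their largest block probabilities. The lower exponent cannot tend to a limit below one as $t_1\to1$. Indeed, the orthogonally decomposable tensor $d^{-1/2}\sum_{j=1}^d e_j^{\otimes k}$ has $\norm{\A}_\pi^2=1/d$ for every $\pi$ with at least two blocks \cite[Corollary~5.6]{WDFS}. Both $P(\A)$ and $\beta_{\mathbf t}(\A)$ therefore tend to $1/d$ as $k\to\infty$.
\end{rmk}

\section{Discussion}
\label{sec:discussion}

We have shown that the singular values of a random matricization control CP approximation uniformly in the order and the dimensions, at the cost of a factor of two, an additive error, and a quasi-polynomial increase in rank. This gives one answer to the question in \cite{WDFS} of what matricizations reveal about a tensor. When the leading singular values carry more than half of the squared norm by a fixed margin, they certify correlation with a rank-one tensor. Below that threshold, a large typical singular value still certifies correlation with a tensor of low degree at some center.

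The rank bound may not be optimal. For fixed $\eta$, the best bound on the nuclear norm in Theorem~\ref{thm:main} lies between $\exp(\Omega(\log r\log\log r))$ and $\exp(O(\log^2r))$. The determinant gives no superpolynomial lower bound on the CP rank by our argument, and we do not know whether polynomial CP rank suffices. The square of the logarithm enters in Step~5, where each of $O(\log r)$ cells is expanded separately in a basis of polynomial size.

Finally, our results concern existence. The quantity $\tau_r(\A)$ can be estimated by sampling matricizations, and the number of samples needed for a given additive accuracy does not depend on the order. The proof, however, selects its centers by solving an optimization problem for which we give no efficient algorithm. It would be useful to know whether the approximation can be constructed from a bounded number of matricizations as well.

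\begin{thebibliography}{99}

\bibitem{Au} T. Austin, \emph{Multi-variate correlation and mixtures of product measures}, Kybernetika 56 (2020); arXiv:1809.10272.

\bibitem{BHN} Z. Bao, J. Helsen and T. Nguyen, \emph{Fully tolerant product state testing and closest product state learning}, arXiv:2610.01979 (2026).

\bibitem{BJW} J. Beckey, F. G. Jeronimo and P. Wu, \emph{An optimal analysis of the product test}, arXiv:2607.21477 (2026).

\bibitem{DDV} L. De Lathauwer, B. De Moor and J. Vandewalle, \emph{A multilinear singular value decomposition}, SIAM J. Matrix Anal. Appl. 21 (2000), 1253--1278.

\bibitem{DK} J. Draisma and J. Kuttler, \emph{Bounded-rank tensors are defined in bounded degree}, Duke Math. J. 163 (2014), 35--63.

\bibitem{Han} T. S. Han, \emph{Nonnegative entropy measures of multivariate symmetric correlations}, Inform. Control 36 (1978), 133--156.

\bibitem{HM} A. W. Harrow and A. Montanaro, \emph{Testing product states, quantum Merlin--Arthur games and tensor optimization}, J. ACM 60 (2013), Article 3.

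\bibitem{HL} C. J. Hillar and L.-H. Lim, \emph{Most tensor problems are NP-hard}, J. ACM 60 (2013), Article 45.

\bibitem{Ki} J. F. C. Kingman, \emph{The representation of partition structures}, J. London Math. Soc. (2) 18 (1978), 374--380.

\bibitem{MMRV} K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, \emph{A new class of non-Shannon-type inequalities for entropies}, Commun. Inf. Syst. 2 (2002), 147--166.

\bibitem{Os} I. V. Oseledets, \emph{Tensor-train decomposition}, SIAM J. Sci. Comput. 33 (2011), 2295--2317.

\bibitem{Pi} G. Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B. Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, Expos\'e V.

\bibitem{Re} R. Renner, \emph{Symmetry of large physical systems implies independence of subsystems}, Nature Physics 3 (2007), 645--649.

\bibitem{SW} M. Soleimanifar and J. Wright, \emph{Testing matrix product states}, Proceedings of the ACM--SIAM Symposium on Discrete Algorithms, 2022.

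\bibitem{StW} E. M. Stein and G. Weiss, \emph{Interpolation of operators with change of measures}, Trans. Amer. Math. Soc. 87 (1958), 159--172.

\bibitem{WDFS} M. Wang, K. Dao Duc, J. Fischer and Y. S. Song, \emph{Operator norm inequalities between tensor unfoldings on the partition lattice}, Linear Algebra Appl. 520 (2017), 44--66; arXiv:1603.05621.

\bibitem{ZY} Z. Zhang and R. W. Yeung, \emph{On characterization of entropy function via information inequalities}, IEEE Trans. Inform. Theory 44 (1998), 1440--1452.

\end{thebibliography}

\end{document}
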